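# On Counting Newton Steps in Homotopy Methods for Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infeasible path-following method changes the right-hand side $b$, the cost vector $c$ and the barrier parameter $\mu$, and takes one Newton step after each change. Todd bounded the number of steps needed between two parameter vectors in terms of their Riemannian distance $d$. We ask for the least possible number, when every iterate must lie in a fixed small $\ell_2$-neighborhood of the current center. For linear programs in $n$ variables it is $O(\log(2+d))$, and its maximum is exactly $n+1$. If the variables change by factors of at most $\exp R$, with $R\ge1$, its worst case has order $\min\{n,\log(2nR)\}$. If moreover $b$ must stay fixed, the worst case has order $n^{1/4}R^{3/4}$ for $R\le n$ and $n\log(2R/n)$ for $R\ge n\ge2$. For semidefinite programs of order at least four, with Nesterov–Todd steps and all three parameters free, the maximum is exactly four. Our parameter sequences are built from the final solution, so these are diameter bounds, not algorithms.

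**Key words:** homotopy methods, interior-point algorithms, Newton's method, diameter, Riemannian metrics

## 1 Introduction

This paper studies how few Newton steps a homotopy method can use if its parameters are adjusted as well as possible. Todd [14] put a Riemannian metric on the parameter vectors $(b,c,\mu)$ of a linear programming problem. He showed that a shortest path of length $d$ can be traced in $O(1+d)$ steps, and proposed $d$ as a measure of the complexity of passing from one solution to the other. He also suspected that shortest paths would suit adaptive methods, which move as far as one Newton step allows. Nesterov and Todd [11] later showed that Riemannian distance is indeed a lower bound for methods whose steps are short in the local norm.

We keep the full Newton steps and the narrow neighborhood, but allow any change of parameters that one step can track. We call the least number of steps the *Newton distance*. It turns out to be governed by the decomposition of a vector into multiples of 0–1 vectors, and it can be far smaller than $d$.

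Suppose that each primal variable and dual slack changes by a factor of at most $\exp R$ between the two solutions, where $R\ge1$. Then $d$ can be as large as $\sqrt{2n}\,R$. We prove the following.

- If $b$, $c$ and $\mu$ are all free, then $\log_2(n^{1/4}R)+O(1)$ steps suffice, and so do $n+1$. The second bound is attained. The first is asymptotically exact when it tends to infinity and is $o(n)$.
- A method confined to Todd's shortest path can need $n^{1/4}R$ steps where two suffice. For methods that take one step per update, his suspicion is therefore false.
- If $b$ is fixed, so that the iterates stay primal feasible, then for $n\ge2$ the worst case has order $n^{1/4}R^{3/4}$ when $R\le n$ and $n\log(2R/n)$ when $R\ge n$.
- In semidefinite programming, with all three parameters free, any two centers are joined by four Nesterov–Todd steps. For matrices of order at least four, three do not always suffice. For block-diagonal problems with $p$ blocks, the largest Newton distance lies between $p+1$ and $p+4$, whatever the block sizes.

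Like Todd's shortest paths in the infeasible case, our parameter sequences depend on the solution sought. They do not give a faster algorithm. They do limit lower bounds. With $b$ and $c$ fixed, staying near the central path can force exponentially many steps [1]. Once $b$ and $c$ may move freely, no argument based only on the neighborhood and the form of the step can force more than $n+1$.

Section 2 defines the Newton distance and Section 3 describes a single step. Section 4 treats linear programming with all parameters free, Section 5 the case of fixed $b$, and Section 6 semidefinite programming. Three routine estimates are proved in Section 7.

The closest relative of the Newton distance is the straight line complexity of Allamigeon, Dadush, Loho, Natura and Végh [2], which concerns one fixed central path. Analogues for other algorithms are the circuit diameter [3, 4] and the short admissible pivot sequences of Fukuda and Terlaky [5]. That the error of a Newton step is the product of its primal and dual parts underlies the analyses of Sonnevend, Stoer and Zhao [13] and of Mizuno, Todd and Ye [8], where $n^{1/4}$ also appears. That long steps are possible when each variable is either constant or proportional to $\mu$ is central to [15] and [2]. Our semidefinite construction adapts the pairing of partial sums of eigenvalues used to write a Hermitian matrix as a linear combination of four projections (Nakamura [9]; see also Rabanovich [12]). Here the problem is multiplicative, and the sum of the coefficients is prescribed.

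As in [14], $e$ is the vector of ones and $x^{(j)}$ is the $j$th component of $x$. Products, quotients and functions of vectors are taken componentwise.

## 2 Homotopy methods and their schedules

Fix $A\in\mathbb R^{m\times n}$ of full row rank, and consider

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.$$

Let $\Lambda$ be the set of $\lambda=(b,c,\mu)$ such that $\mu>0$ and both problems are strictly feasible. The *center* $z(\lambda)=(\bar x,\bar y,\bar s)$ is the unique strictly feasible point with $\bar x\bar s=\mu e$. Bars will always indicate centers. Given $z=(x,y,s)$ with $x,s>0$, the Newton step for $\lambda_+$ leads to the unique solution $z_+$ of

$$Ax_+=b_+,\qquad A^\top y_++s_+=c_+,\qquad sx_++xs_+=xs+\mu_+e. \tag{2.1}$$

Fix $\eta\in(0,0.1]$. Unless we say otherwise, implied constants depend only on $\eta$. We call $z$ *acceptable* for $\lambda$ if it is strictly feasible for $b$ and $c$ and

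$$\xi:=xs/\mu-e\quad\text{satisfies}\quad\|\xi\|_2\le\eta. \tag{2.2}$$

Acceptable points are close to the center, as the following standard estimate shows. It is proved in Section 7.

**Lemma 2.1** *If $z$ is acceptable for $\lambda$, then $\|\ln(x/\bar x)\|_2$ and $\|\ln(s/\bar s)\|_2$ are at most $\eta/(1-\eta)\le1/9$.*

A *schedule* of length $T$ from $\lambda$ to $\lambda'$ is a sequence $\lambda=\lambda_0,\dots,\lambda_T=\lambda'$ in $\Lambda$ with the following property. If $z_0=z(\lambda)$, and $z_k$ is obtained from $z_{k-1}$ by the Newton step for $\lambda_k$, then each $z_k$ is acceptable for $\lambda_k$. Repetitions are allowed, so corrector steps are included. The *Newton distance* $N(\lambda,\lambda')$ is the least length of a schedule. We do not claim that it is symmetric.

### 2.1 The Riemannian distance

Write $z(\lambda')=(\bar x',\bar y',\bar s')$ and

$$w:=\ln(\bar x'/\bar x),\qquad \Gamma:=\ln(\mu'/\mu),$$

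so that $\ln(\bar s'/\bar s)=\Gamma e-w$. The pair $\lambda,\lambda'$ has *range at most $R$* if $\|w\|_\infty\le R$ and $\|\Gamma e-w\|_\infty\le R$.

Any $(x,y,s)$ with $x>0$ and $xs=\mu e>0$ is the center for $(Ax,A^\top y+s,\mu)$. Hence every $(w,\Gamma)\in\mathbb R^{n+1}$ occurs. At a center, Todd's local norm [14, (3.11)] is the Euclidean norm in the coordinates $(\ln x,\ln s)$, and in these coordinates the centers form a linear subspace. His distance is therefore

$$d=\left(\|w\|_2^2+\|\Gamma e-w\|_2^2\right)^{1/2}$$

for every $A$; compare [14, Example 5.1] and [11]. Along a shortest path, the primal center and the barrier parameter are

$$\bar x\exp(\tau w),\qquad \mu\exp(\tau\Gamma),\qquad 0\le\tau\le1. \tag{2.3}$$

## 3 The geometry of one Newton step

Let $z$ be acceptable for $\lambda$, let $x_+>0$ and $\mu_+>0$, and put

$$a:=x_+/x,\qquad r:=\mu_+/\mu,\qquad\gamma:=\ln r,\qquad \rho:=r(e+\xi)^{-1}.$$

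The last equation of (2.1) says that $s_+=s(e+\rho-a)$. Multiplying by $x_+/\mu_+$, we see that it is equivalent to

$$\xi_+=(a-e)(e-a/\rho), \tag{3.1}$$

where $\xi_+:=x_+s_+/\mu_+-e$. The other two equations can be taken as the definitions of $b_+$ and $c_+$. So we may choose $x_+>0$, $y_+$ and $\mu_+>0$ freely, provided that the right side of (3.1) has norm at most $\eta$. This gives a Newton step to an acceptable point, since $\|\xi_+\|_2<1$ implies $s_+>0$.

If $z$ is a center, then $\rho=re$, and (3.1) vanishes when each component of $a$ is $1$ or $r$. Thus, for every $\gamma\in\mathbb R$ and $\sigma\in\{0,1\}^n$, one Newton step leads from a center to another center with

$$\ln(x_+/x)=\gamma\sigma,\qquad \ln(\mu_+/\mu)=\gamma .$$

We call this the *exact step* $(\gamma,\sigma)$. Every step of a schedule is close to an exact one.

**Lemma 3.1** *For a Newton step between acceptable points, there is $\sigma\in\{0,1\}^n$ with $\|\ln(x_+/x)-\gamma\sigma\|_4\le0.51$.*

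**Proof.** In component $j$, one of the factors in (3.1) has absolute value at most $|\xi_+^{(j)}|^{1/2}\le0.317$. Let $\sigma^{(j)}=0$ if the first does, and $\sigma^{(j)}=1$ otherwise. Since $|\ln t|\le1.25|t-1|$ for $|t-1|\le0.317$,

$$|\ln a-\gamma\sigma|\le1.25\,|\xi_+|^{1/2}+|\ln(e+\xi)|.$$

The right side has $\ell_4$-norm at most $1.25\sqrt\eta+1.06\eta\le0.51$. □

Summing over a schedule of length $T$, and applying Lemma 2.1 to the last iterate, we obtain

$$\Gamma=\sum_{k=1}^T\gamma_k,\qquad \Big\|w-\sum_{k=1}^T\gamma_k\sigma_k\Big\|_4\le T. \tag{3.2}$$

We also need steps that are not exact. Call a change from $\lambda$ to $\lambda_+$ *safe* if $u:=\ln(\bar x_+/\bar x)$ and $v:=\ln(\bar s_+/\bar s)$ satisfy

$$\|u\|_\infty\le0.04,\qquad\|v\|_\infty\le0.04,\qquad\|uv\|_2\le0.04\,\eta. \tag{3.3}$$

The next lemma, proved in Section 7, gives the kind of conclusion required in [14, Hypothesis 3.1]. Note that a safe change can have Riemannian length $0.04\sqrt n$.

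**Lemma 3.2** *If the change from $\lambda$ to $\lambda_+$ is safe, then the Newton step for $\lambda_+$ takes every point acceptable for $\lambda$ to a point acceptable for $\lambda_+$.*

## 4 Shortest schedules and examples

Relation (3.2) suggests that we expand $w$ in binary.

**Theorem 4.1** *For every $A$ and every pair $\lambda,\lambda'$ of range at most $R$,*

$$N(\lambda,\lambda')\le n+1\quad\text{and}\quad N(\lambda,\lambda')\le\log_2\big(1+R\min\{n^{1/4},1+d\}\big)+O(1).$$

*In particular $N(\lambda,\lambda')\le2\log_2(1+d)+O(1)$. There is also a schedule of length $O(1+R+\ln n)$ in which every change is safe.*

**Proof.** For the first bound, take the exact step with $\gamma=w^{(j)}$ and $\sigma$ the $j$th unit vector, for each $j$. One more exact step, with $\sigma=0$, sets $\mu$ to $\mu'$ and $y$ to $\bar y'$.

For the second bound, let $h:=\eta/(100\min\{n^{1/4},1+d\})$. Rounding toward zero, write $w=hg+\delta$ with $g$ integral and $|\delta^{(j)}|\le\min\{h,|w^{(j)}|\}$. Let $M:=\|g\|_\infty\le R/h$ and $K:=\lceil\log_2(2M+1)\rceil$. Then

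$$g+Me=\sum_{i=0}^{K-1}2^i\sigma_i,\qquad\sigma_i\in\{0,1\}^n.$$

Take the exact step $(-Mh,e)$, then the exact steps $(2^ih,\sigma_i)$, and then an exact step with $\sigma=0$ that sets $\mu$ to $\mu'$. The remaining change to $\lambda'$ has $u=\delta$ and $v=-\delta$. It is safe, because $\|\delta\|_\infty\le h\le0.001$ and

$$\|\delta^2\|_2\le\min\{\sqrt n\,h^2,\ hd\}\le\eta/100.$$

We have used $K+3$ steps, which proves the second bound. We may always take $R=d$ in it.

Finally, the values $|\gamma|$ of these exact steps have sum $O(R)$, since $2^K-1\le4M$ and $|\Gamma|\le2R$. Split each into at most $1+25|\gamma|$ equal exact steps with $|\gamma|\le0.04$. These have $uv=0$, so they are safe. □

By the last assertion and Lemma 3.2, the factor $\sqrt n$ disappears even if each step must tolerate an arbitrary acceptable starting point.

**Example 4.1** Suppose that $\bar x'\le\bar x$, $\bar s'\le\bar s$ and $\mu'<\mu$, as with the customary large starting point. Then $w/\Gamma\in[0,1]^n$. Let $K$ be the least positive integer with

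$$h:=|\Gamma|/(2^K-1)\le\eta n^{-1/4}/100.$$

Use the binary digits $\sigma_i$ of $\lfloor-w/h\rfloor$ in the exact steps $(-2^ih,\sigma_i)$, for $i=0,\dots,K-1$. One safe change completes the schedule. For $k\le K$ we have $\ln(\mu/\mu_k)=(2^k-1)h$. Thus $\mu$ never increases, and the number of digits gained at least doubles at each exact step.

In particular, consider a primal and dual strictly feasible problem with integer data of length $L\ge n$, and let $\mu'=2^{-\Theta(L)}$. There is a strictly feasible pair $\hat x,\hat s$ with components between $2^{-O(L)}$ and $2^{O(L)}$. The identity $\hat s^\top\bar x'+\hat x^\top\bar s'=n\mu'+\hat x^\top\hat s$ bounds $\bar x'$ and $\bar s'$ by $2^{O(L)}$. So a start $\bar x=\bar s=2^{O(L)}e$ is large enough, and the schedule has $O(\log L)$ steps.

Next we show that the binary expansion is essentially optimal for most targets.

**Theorem 4.2** *Fix any $A$ and $\lambda$. Then $\max_{\lambda'}N(\lambda,\lambda')=n+1$. Moreover, let $R\ge1$ and $\ell:=\log_2(5n^{1/4}R)$. If $\Gamma=0$ and $w$ is uniformly distributed in $[-R,R]^n$, then with probability at least $1-2^{-n}$,*

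$$N(\lambda,\lambda')>\frac n{n+\ell}\big(\ell-\log_2(40\ell)\big). \tag{4.1}$$

**Proof.** If $N\le n$, then by (3.2) the vector $(w,\Gamma)$ is within bounded distance of the span of at most $n$ vectors $(\sigma,1)$. There are finitely many such spans, and each is a proper subspace of $\mathbb R^{n+1}$. A large multiple of a vector outside all of them therefore has $N=n+1$.

Let $T$ be the integer part of the right side of (4.1). We may assume that $T\ge1$. Put $Q:=n^{1/4}R$, so that $\|w\|_4\le Q$. If $N\le T$, then $w$ is within $\ell_4$-distance $T$ of one of at most $2^{nT}$ subspaces, each of dimension at most $T$. By the usual volume argument, the ball of radius $Q+T$ in such a subspace is covered by at most

$$\big(1+2(Q+T)/T\big)^T\le(5Q)^T=2^{\ell T}$$

balls of radius $T$. Hence $w$ lies in a fixed union of at most $2^{(n+\ell)T}$ $\ell_4$-balls of radius $2T$.

By Dirichlet's formula, the unit $\ell_4$-ball has volume at most $(4n^{-1/4})^n$. So the probability that $N\le T$ is at most

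$$2^{(n+\ell)T}\Big(\frac{4T}{Q}\Big)^n\le\Big(\frac{2^\ell}{40\ell}\cdot\frac{20T}{2^\ell}\Big)^n\le2^{-n}. \qquad\square$$

Theorems 4.1 and 4.2 show that the largest Newton distance at range at most $R$ is $\Theta(\min\{n,\ell\})$. It is $(1+o(1))\ell$ if $\ell\to\infty$ and $\ell=o(n)$.

We now compare this with an adaptive method that follows a shortest path.

**Theorem 4.3** *A schedule whose parameter vectors all lie on a shortest path from $\lambda$ to $\lambda'$ has length at least $\|\min\{|w|,|\Gamma e-w|\}\|_4$.*

**Proof.** Suppose that a step changes $\tau$ in (2.3) by $\Delta\tau$. By Lemmas 2.1 and 3.1, there is $\sigma\in\{0,1\}^n$ with

$$|\Delta\tau|\,\|w-\Gamma\sigma\|_4\le0.51+2/9<1.$$

Also $|w-\Gamma\sigma|\ge\min\{|w|,|\Gamma e-w|\}$, and the values $|\Delta\tau|$ sum to at least $1$. □

**Example 4.2** Let $\bar x'=\exp(-R)\bar x$ and $\bar s'=\exp(-R)\bar s$. A shortest path requires at least $n^{1/4}R$ steps. The two exact steps $(-R,e)$ and $(-R,0)$ reach the same center.

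## 5 Schedules that keep primal feasibility

Suppose that $\lambda$ and $\lambda'$ have the same right-hand side $b$. Let $N_b(\lambda,\lambda')$ be the least length of a schedule that never changes $b$. Define

$$F(n,R):=\begin{cases}n^{1/4}R^{3/4},&1\le R\le n,\\ n\log_2(2R/n),&R\ge n.\end{cases}$$

**Theorem 5.1** *Let $R\ge1$. Every such pair of range at most $R$ has $N_b(\lambda,\lambda')=O(F(n,R))$. For each $n\ge2$, there are $A$, $b$ and a pair of range at most $R$ with $N_b(\lambda,\lambda')=\Omega(F(n,R))$.*

We prove the two parts in turn.

### 5.1 The upper bound

Let $x$ and $x_+$ be strictly feasible and $a=x_+/x$. Call the passage from $x$ to $x_+$ a *move* if

$$\|(a-e)(e-a/r)\|_2\le\eta\quad\text{for some } r>0.$$

By (3.1), a move from a center is achieved by one Newton step. A second step with $a=e$ then lands exactly on a center, with any $\mu$ and $y$ that we choose. So it suffices to join $\bar x$ to $\bar x'\ne\bar x$ by $O(F)$ moves.

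We use the straight segment. By symmetry, it is enough to traverse its first half,

$$x(t)=\bar x(e+t\kappa),\qquad \kappa:=\bar x'/\bar x-e,\qquad0\le t\le1/2,$$

in each of the two directions. Here $e+t\kappa\ge e/2$ and $\|\kappa\|_\infty\le\exp R$.

A change $\Delta t$ gives $\|a-e\|_\infty\le2|\Delta t|\exp R$. Hence $O(n^{1/4})$ equal moves with $r=1$ cover $0\le t\le\exp(-R)/2$.

On the rest of the half segment, $\tau:=\ln t$ ranges over an interval $I$ of length $R$. Passing from $t$ to $rt$ gives the identity

$$(a-e)(e-a/r)=\frac{(r-1)^2}r\cdot\frac{t\kappa}{(e+t\kappa)^2}. \tag{5.1}$$

For $\kappa^{(j)}\neq0$, let $\tau_j:=-\ln|\kappa^{(j)}|$. The $j$th component of the last factor in (5.1) has absolute value at most $4\exp(-|\tau-\tau_j|)$. With $\beta:=\sqrt\eta/2$, define

$$\psi(\tau):=\sum_j\exp(-2|\tau-\tau_j|),\qquad h(\tau):=\ln\big(1+\beta\psi(\tau)^{-1/4}\big).$$

If $|\ln r|\le h(\tau)$, then $(r-1)^2/r\le\beta^2\psi^{-1/2}$, so (5.1) has norm at most $4\beta^2=\eta$. Thus one move can change $\tau$ by up to $h(\tau)$ in either direction.

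Since $\ln\psi$ is $2$-Lipschitz, $h$ is $\frac12$-Lipschitz. The integral of $1/h$ over a move of full length is therefore at least $2/3$. So at most $1+\frac32\int_Id\tau/h$ moves are needed.

We have $1/h\le1+\psi^{1/4}/\beta$ and $\int_{\mathbb R}\psi\le n$. For a set $E$ of measure $|E|$, Hölder's inequality gives

$$\int_E\frac{d\tau}h\le|E|+\frac{n^{1/4}|E|^{3/4}}\beta. \tag{5.2}$$

Taking $E=I$ settles the case $R\le n$.

For $R>n$, let $E_i:=\{\tau\in I:\psi(\tau)\ge\exp(-2^{i+1})\}$, $i\ge0$. The points within distance $2^i$ of some $\tau_j$ have measure at most $2n2^i$. Over all other points, $\psi$ has integral at most $n\exp(-2^{i+1})$. Hence $|E_i|\le2n2^i+n$.

By (5.2), $E_0$ contributes $O(n)$ to the integral. On $E_{i+1}\setminus E_i$ we have $h=\Omega(2^i)$, so this set contributes $O(\min\{n,R2^{-i}\})$. The sum is $O(n\log_2(2R/n))$, as required.

### 5.2 The lower bound

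Choose $p\ge0$ with $p^{(1)}=0$, and impose the equations $x^{(j)}-x^{(1)}=p^{(j)}$ for $j\ge2$. The strictly feasible points are $te+p$ with $t>0$. Start at $t=\exp R$ and end at $t=1$, with $\mu=\mu'=1$. This pair has range at most $R$. By Lemma 2.1, the last iterate of any schedule has $\ln t\le1/9$.

**The case $R\le n-1$.** Let $K:=\lceil R\rceil$. Let $p$ take each of the values $0,\exp(0),\dots,\exp(K-1)$ at least

$$\nu:=\lfloor n/(K+1)\rfloor\ge n/(6R)$$

times. Consider a step in which $\ln t$ traverses an interval $J$, and suppose that $J\cap[0,R]$ has length $h>0$. Pick $i\in\{0,\dots,K-1\}$ within distance $1$ of the midpoint of $J\cap[0,R]$.

The components of $\ln a$ with $p^{(j)}=0$ and with $p^{(j)}=\exp i$ have the same sign. Their absolute values are

$$|J|\quad\text{and}\quad\int_J\frac{d\tau}{1+\exp(i-\tau)}.$$

The integrand lies in $(0,1)$. It exceeds $1/4$ on the upper half of $J\cap[0,R]$, and is below $3/4$ on the lower half. So these two components and the number $0$ are pairwise at least $h/8$ apart.

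Each of the two components is repeated at least $\nu$ times. By Lemma 3.1, each of the three numbers is therefore within $0.51\nu^{-1/4}$ of $0$ or $\gamma$. Two of them are near the same value, so $h\le9\nu^{-1/4}$. Hence

$$T\ge(R-1/9)\,\nu^{1/4}/9=\Omega(n^{1/4}R^{3/4}).$$

If $n-1<R<6(n-1)$, the same example with range $n-1$ gives $T=\Omega(n)=\Omega(F)$.

**The case $R\ge6(n-1)$.** Let $G:=R/(n-1)$ and $p^{(j+1)}:=\exp(jG)$ for $1\le j<n$. Fix $j$, and put $\pi:=\exp(jG)$ and $\delta:=\max\{0,\ln(\pi/t)\}$. We claim that every step satisfies

$$\delta_+\le2\delta+3. \tag{5.3}$$

Suppose not. Then $h:=\ln(t/t_+)>\delta+3$. Lemma 3.1, applied to the first component, gives $|\gamma+h|\le0.51$. Let $\alpha:=a^{(j+1)}=(t_++\pi)/(t+\pi)$.

If $t\ge\pi$, then $t_+<\pi\exp(-3)$ gives both $\ln\alpha<-0.6$ and $\ln\alpha>3-h-\ln2>\gamma+1$. This contradicts Lemma 3.1.

If $t<\pi$, then $1-\alpha\ge0.4\exp(-\delta)$ and $\alpha\ge1/2$. Hence

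$$\alpha/\rho^{(j+1)}-1\ge0.45\exp(h-0.51)-1\ge0.2\exp h.$$

Now (3.1) gives $|\xi_+^{(j+1)}|\ge0.08\exp(h-\delta)>1$, again a contradiction. This proves (5.3).

Initially $\delta=0$, and finally $\delta\ge G-1/9$. By (5.3), the $i$th iterate after the last one with $\delta=0$ has $0<\delta\le3(2^i-1)$. So at least $\lfloor\log_2(G/3)\rfloor$ iterates satisfy $(j-1)G<\ln t<jG$. These ranges are disjoint, and thus

$$T\ge(n-1)\lfloor\log_2(G/3)\rfloor=\Omega(F).$$

This completes the proof of Theorem 5.1. □

## 6 Semidefinite programming

Now let $X$ and $S$ be positive definite real matrices of order $n$. The linear equations are $\mathcal AX=b$ and $\mathcal A^*y+S=C$, with $\mathcal A$ surjective, and $\lambda=(b,C,\mu)$. A center has $S=\mu X^{-1}$. A strictly feasible point is acceptable if the vector of eigenvalues of $XS/\mu$ is within Euclidean distance $\eta$ of $e$.

The Nesterov–Todd step [10] satisfies the new linear equations and

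$$X_++WS_+W=X+\mu_+S^{-1},\qquad\text{where } W\succ0,\ WSW=X. \tag{6.1}$$

We define schedules and $N$ as before, with this step. These notions are invariant under the congruences $X\mapsto GXG^\top$, $S\mapsto G^{-\top}SG^{-1}$, with the data transformed accordingly.

At the center $X=I$, $S=\mu I$, equation (6.1) reads $X_++S_+/\mu=(1+r)I$. It holds with $S_+=\mu_+X_+^{-1}$ whenever each eigenvalue of $X_+$ is $1$ or $r$. As in Section 3, we choose $b_+$ and $C_+$ to fit.

Put $Y:=\mu^{-1/2}X$. We have found an *exact step of size $g\ge0$* between centers. It takes $Y$ to any $Y_+\succ0$ for which all eigenvalues of $Y^{-1}Y_+$ lie in $\{\exp g,\exp(-g)\}$. It changes $\ln\mu$ by $2g$ or by $-2g$, as we choose.

Two exact steps can reach a continuum of spectra. Let $0\le q\le Q$. Say that a diagonal matrix has *type $(q,Q)$* if its diagonal entries can be grouped into single entries from $\{\pm q,\pm Q\}$ and pairs $(\nu,-\nu)$ with $q\le\nu\le Q$.

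**Lemma 6.1** *Let $Y$ be diagonal and let $H$ have type $(q,Q)$. Two exact steps take $Y$ to $Y\exp H$, and change $\ln\mu$ by $2Q$ or by $-2Q$, as we choose.*

**Proof.** We may assume that $Y=I$. Use the sizes $g:=(Q+q)/2$ and $g':=(Q-q)/2$, and construct the intermediate matrix $Y_1$ group by group. A single entry has the form $\pm g\pm g'$, so it presents no difficulty.

For a pair, let $Y_2:=\operatorname{Diag}(\exp\nu,\exp(-\nu))$ and $Y_1:=O\operatorname{Diag}(\exp g,\exp(-g))\,O^\top$, with $O$ a plane rotation. Then $Y_1^{-1}Y_2$ has determinant $1$. As $O$ varies, its trace takes every value between $2\cosh(\nu-g)$ and $2\cosh(\nu+g)$. Since $|\nu-g|\le g'\le\nu+g$, some $O$ gives trace $2\cosh g'$, and hence eigenvalues $\exp(\pm g')$. □

**Lemma 6.2** *For every diagonal $U$ there are $0\le q\le Q$ and a decomposition $U=H+H'$ such that $H$ has type $(q,Q)$ and $H'$ has type $(q,Q')$ for every $Q'\ge Q$. If $\operatorname{tr}U=0$, we can take $q=0$ and any sufficiently large $Q$.*

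**Proof.** A *chain* is a list of diagonal positions $i_1,\dots,i_l$ together with numbers $v_0,\dots,v_l$ such that the entry of $U$ in position $i_j$ is $v_j-v_{j-1}$. We shall partition the positions into chains with two properties:

1. Every $v_j$ satisfies $q\le|v_j|\le Q$.
2. All end values $v_0,v_l$ have absolute value $q$, except that one of them, in one chain, may equal $Q$.

This will suffice. Let $v_j$ contribute $v_j$ to position $i_j$ if $j\ge1$, and $-v_j$ to position $i_{j+1}$ if $j<l$. Along each chain, assign these contributions alternately to $H$ and $H'$, giving the exceptional end to $H$. Each position receives exactly one contribution in each matrix. Interior values produce pairs, and end values produce single entries.

Types are preserved by negation, so we may assume that $\theta:=\operatorname{tr}U\ge0$.

Suppose first that some entry is at least $\theta$. This holds in particular if $\theta=0$. Put $q:=\theta/2$, and use one chain with the entries in decreasing order and $v_0:=-q$. The sequence $v_j$ is concave, with $v_1\ge q=v_n$. So $v_j\ge q$ for all $j\ge1$, and every large $Q$ works.

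Now suppose that all entries are less than $\theta$. Let $-B$ be the least entry if it is negative, and let $B:=0$ otherwise. Put $q:=B/2$ and $Q:=q+\theta+B$. If $B>0$, let one entry $-B$ form a chain by itself, from $q$ to $-q$.

The remaining entries lie in $[-B,\theta]$ and have sum $\theta+B$. We order them as follows. While a negative entry remains, take one if the partial sum is at least $B$. Otherwise take a positive entry, which exists because the unused entries then have positive sum. When no negative entries remain, take the rest in any order. All partial sums lie in $[0,\theta+B]$. Starting from $v_0=q$, we obtain a chain that stays in $[q,Q]$ and ends at $Q$. □

For the lower bound we need a rough form of Lemmas 2.1 and 3.1, proved in Section 7.

**Lemma 6.3** *At an acceptable point, the eigenvalues of $\bar X^{-1}X$ lie in $[1/(3n),3n]$. In a step between acceptable points, every eigenvalue of $X^{-1}X_+$ is within a factor $3$ of $1$ or of $r$.*

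We also use a theorem of Klyachko [7]. If invertible complex matrices satisfy $G_1\cdots G_k=I$, then there are Hermitian matrices with $H_1+\dots+H_k=0$ such that the eigenvalues of each $H_i$ are the logarithms of the singular values of $G_i$.

**Theorem 6.1** *For semidefinite programming with Nesterov–Todd steps and $b$, $C$, $\mu$ free, $N(\lambda,\lambda')\le4$ for all $\lambda,\lambda'$. If $n\ge4$, then for every $\mathcal A$ and $\lambda$ there is $\lambda'$ with $N(\lambda,\lambda')=4$.*

**Proof.** After a congruence, the two centers have $Y=I$ and $Y'=\exp U$ with $U$ diagonal. Apply Lemma 6.2 with $Q':=Q+|\Gamma|/2$, and then Lemma 6.1 to $H$ and to $H'$. The four steps reach $Y'$. They can change $\ln\mu$ by either of $\pm2(Q'-Q)$, and hence by $\Gamma$. Choosing $y=\bar y'$ in the last step, we arrive at $z(\lambda')$.

For the lower bound, take $\mu'=\mu$ and $U=M\operatorname{Diag}(1,2,\dots,2^{n-1})$ with $M$ large. In this argument, $O(1)$ may depend on $n$ but not on $M$. Suppose that there is a schedule of length three. A shorter one can be padded by setting $Y_k=Y_{k-1}$ and $\gamma_k=0$.

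Let $g_k:=|\gamma_k|/2$. By Lemma 6.3, the logarithms of the eigenvalues of $Y_{k-1}^{-1}Y_k$ are $\pm g_k+O(1)$, and those of $Y_3$ are $M2^i+O(1)$. Apply Klyachko's theorem to the three matrices $Y_{k-1}^{-1/2}Y_k^{1/2}$ and to $Y_3^{-1/2}$. Doubling the resulting Hermitian matrices and rounding their eigenvalues, we obtain Hermitian $J_k$ with $J_k^2=I$ such that

$$D:=g_1J_1+g_2J_2+g_3J_3$$

has eigenvalues $M2^i+O(1)$, $0\le i<n$. For large $M$ these are positive, and different subsets of them have different sums.

Since $\gamma_1+\gamma_2+\gamma_3=0$, we can relabel so that $g_1=g_2+g_3$. If $J_1v=-v$ with $v\ne0$, then $v^*Dv\le0$, which is impossible. So $J_1=I$.

By the two-subspaces theorem [6], $\mathbb C^n$ is an orthogonal sum of lines and planes invariant under $J_2$ and $J_3$, where both have trace zero on each plane. A plane gives two eigenvalues of $D$ with sum $2g_1$. A line gives one of $0$, $2g_2$, $2g_3$ and $2g_1$. The value $0$ does not occur, no value is repeated, and $2g_2+2g_3=2g_1$.

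So all eigenvalues but at most one fall into disjoint sets of size one or two, each with sum $2g_1$. There can be only one such set. Hence $n\le3$, a contradiction. □

The contrast between $n+1$ and $4$ is explained by the number of blocks. Suppose that $X$, $S$, $C$ and the range of $\mathcal A^*$ are restricted to a fixed block-diagonal pattern. Linear programming is the case of $n$ blocks of order one.

**Theorem 6.2** *With $p$ blocks of arbitrary orders, and otherwise in the setting of Theorem 6.1, $p+1\le\max_{\lambda'}N(\lambda,\lambda')\le p+4$.*

**Proof.** An exact step can multiply each block of $Y$ by $\exp(\pm g)$, with independent signs. Sign vectors span $\mathbb R^p$, so after $p$ such steps every block of the remaining $U$ has trace zero. Apply Lemma 6.2 in each block, with $q=0$ and a common $Q$. Four more steps finish as before.

Conversely, Lemma 6.3 shows, block by block, that a step changes the logarithm of the determinant of a block of $X$ by $\gamma i+O(1)$. Here $i$ is an integer between $0$ and the order of the block, and the constant may depend on $n$. Consider the vector in $\mathbb R^{p+1}$ formed by the total changes of these $p$ quantities and of $\ln\mu$. If $N\le p$, it is within bounded distance of one of finitely many proper subspaces. But every vector occurs for some $\lambda'$. □

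## 7 Justification of the estimates

**Proof of Lemma 2.1.** Let $a:=x/\bar x$, so that $s/\bar s=(e+\xi)/a$, and let $g:=a^{1/2}-a^{-1/2}$. Feasibility gives $(x-\bar x)^\top(s-\bar s)=0$, which can be written as

$$\|g\|_2^2=\xi^\top(ga^{-1/2}).$$

Since $a^{-1/2}\le e+|g|$, the right side is at most $\eta\|g\|_2(1+\|g\|_2)$. Hence $\|g\|_2\le\eta/(1-\eta)$, and $|\ln a|\le|g|$ gives the bound for $x$. The argument for $s$ is the same. □

**Proof of Lemma 3.2.** Let $z$ be acceptable for $\lambda$, and put

$$\bar\alpha:=\bar x_+/\bar x-e,\quad\bar\beta:=\bar s_+/\bar s-e,\quad\alpha:=\bar x_+/x-e,\quad\beta:=\bar s_+/s-e.$$

By (3.3), $\|\bar\alpha\|_\infty$ and $\|\bar\beta\|_\infty$ are at most $0.05$, and $\|\bar\alpha\bar\beta\|_2\le0.05\eta$. By Lemma 2.1, $\|\alpha-\bar\alpha\|_2$ and $\|\beta-\bar\beta\|_2$ are at most $1.3\eta$. It follows that

$$\|\alpha\|_\infty\le0.18,\qquad\|\beta\|_\infty\le0.18,\qquad\|\alpha\beta\|_2\le0.35\eta.$$

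Write $x_+=\bar x_++xf$ and $s_+=\bar s_++sg$. Then (2.1) gives $f+g=\alpha\beta$ and $(xf)^\top(sg)=0$. The components of $xs/\mu$ lie in $[0.9,1.1]$, so

$$\|f\|_2^2+\|g\|_2^2\le\tfrac{11}9\|\alpha\beta\|_2^2\le(0.4\eta)^2.$$

Thus $x_+=x(e+\alpha+f)>0$, and similarly $s_+>0$. Finally,

$$x_+s_+-\mu_+e=xs(\alpha+f)(\beta+g),$$

and $xs\le1.2\mu_+e$. Therefore $\|\xi_+\|_2\le1.2\,(0.35+0.144+0.016)\,\eta<\eta$. □

**Proof of Lemma 6.3.** An acceptable point satisfies $0.9\mu X^{-1}\preceq S\preceq1.1\mu X^{-1}$.

For the first claim, scale so that $\bar X=\bar S=I$ and $\mu=1$. From $\operatorname{tr}\big((X-I)(S-I)\big)=0$ we get

$$\operatorname{tr}X+\operatorname{tr}S=n+\operatorname{tr}(XS)\le2.1n.$$

So both $X$ and $0.9X^{-1}$ are at most $2.1nI$.

For the second claim, scale instead so that $W=I$ and $\mu=1$. Then $X=S$, the eigenvalues of $X$ and $X^{-1}$ lie in $[0.9,1.1]$, and (6.1) reads $X_++S_+=X+rX^{-1}$. Evaluating both quadratic forms at a unit eigenvector of $X_+$ with eigenvalue $\alpha$, we find

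$$\frac9{11}\le\frac{\alpha+r/\alpha}{1+r}\le\frac{11}9.$$

So $\max\{\alpha,r/\alpha\}$ is within a factor $22/9$ of $\max\{1,r\}$. Hence $\alpha$ is within that factor of $1$ or of $r$. Passing from $X_+$ to $X^{-1}X_+$ costs a further factor of at most $10/9$, and the product is less than $3$. □

We have not determined the Newton distance when $(b,c)$ must stay on the segment between its initial and final values, as in the two-parameter methods of [14]. The lower bounds of Theorem 4.2 apply there, but our constructions do not.
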